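# A short proof of the size guarantees for distribution-free post-detection changepoint localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Ramdas (2026) constructed distribution-free confidence sets for a changepoint after a sequential detector has stopped. They proved that, in suitable regimes, the conditional expected size of these sets stays bounded. We give a simpler proof. It rests on one negative-moment bound for a conformal test martingale, followed by one application of Markov's inequality. The argument covers lower and upper sets, and oracle and learned calibrators, at once. It recovers all of their finite-sample and asymptotic size bounds and allows tied scores. With oracle calibrators and signal strength $\delta$, it also reduces the detection delay that suffices for bounded size from order $\delta^{-4}\log T$ to order $\delta^{-2}\log T$.

**Keywords:** Changepoint localization, conformal test martingales, negative moments, log-optimal betting.

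## 1 Introduction

Let $X_1,X_2,\dots$ be a stream of observations in an arbitrary space, whose distribution switches at an unknown time $T$:
$$X_1,\dots,X_{T-1}\sim F_0,\qquad X_T,X_{T+1},\dots\sim F_1 .$$
Neither $F_0$ nor $F_1$ is known. A detector raises an alarm at a stopping time $\tau$, and one then wants a set $\mathcal C$ that contains $T$ with high probability, given that $\tau\ge T$.

Saha and Ramdas (2026), henceforth SR, build such a set by running a conformal test martingale forward and backward from every candidate time. Coverage follows in a few lines from Ville's inequality. Their main theorem (Theorem 7 for oracle calibrators, Theorem 10 for learned ones) says that the set is also small. For large enough constants $s$ and $s'$,
$$\mathbb E\big(|\mathcal C|\ \big|\ T+s\log T\le\tau\le T+e^{T/s'}\big)=O(1),$$
provided that the conditioning event has non-vanishing probability. For smaller $s$ it gives explicit sublinear rates.

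There are two obstacles to proving this. The conformal p-values become dependent once a martingale crosses the changepoint, and the rejection threshold can grow without bound along the candidates. This paper gives a short way past both.

### 1.1 Prior work on the size of post-detection confidence sets

Post-detection confidence sets were studied for CUSUM in exponential families by Ding (2003), and for general detectors with specified model classes by Saha and Ramdas (2025). For the distribution-free sets considered here, the only size analysis we know of is that of SR.

Their proof uses three lemmas:

1. a lower bound on the expected logarithmic growth of the martingale;
2. a McDiarmid bound, which tracks how each pre-change observation, post-change observation and randomizer affects the p-values;
3. a super-uniformity property of the detector's null survival function evaluated at $\tau$, used to truncate the threshold at a tuned level.

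The candidates are then split into a near and a far regime. This is carried out separately for each direction and each type of calibrator.

We keep several of their ideas: summing over candidates with a window logarithmic in the distance to $T$, computing the mean of a p-value, comparing with a particular constant bet, and applying the regret bound on two intervals. We use none of their results without proof.

### 1.2 Conformal martingales and log-optimal betting

Conformal test martingales are due to Vovk et al. (2003). Their efficiency for detection is analyzed by Vovk et al. (2024), Bhattacharyya and Ramdas (2026), and Ding et al. (2026).

Our tools are classical. Bounding a lower tail by a negative moment is Chernoff's method, which Forré (2026) develops for test supermartingales. The first-order condition for a log-optimal bet comes from portfolio theory (see Bell and Cover, 1988). Waudby-Smith et al. (2025) combine it with regret bounds to control rejection times. Ghost samples and symmetrization go back at least to Vapnik and Chervonenkis (1971), and are standard in decoupling (de la Peña and Giné, 1999). Handling dependent summands through the convexity of the exponential is a device of Hoeffding (1963).

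### 1.3 Our contribution

- **One negative-moment bound.** We rank each observation against a fresh copy of its predecessors. This makes the p-values independent and preserves their marginal laws, so every estimate concerns a single time step (Lemma 1). No bounded-differences analysis of the whole martingale is needed.
- **The threshold needs no separate treatment.** A candidate retained with probability $\pi$ faces a threshold of at most $1/(\alpha\pi)$, so Markov's inequality can be solved for $\pi$ (Theorem 3). This removes the super-uniformity lemma, the truncation and the two regimes from the proof of the main theorem.
- **Stronger conclusions.** Theorem 2 implies Theorems 3, 5 and 7–10 of SR, with better exponents. Corollary 1 implies their Theorems 4 and 6.

Section 2 recalls the method and its coverage, Section 3 states the size bounds, and Section 4 concludes. All proofs are in Appendix A.

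## 2 Method

### 2.1 Problem setup

Fix $T\ge2$ and $\alpha,\beta\in(0,1)$. Write $\mathbb P$ for the law with a change at $T$, and $\mathbb P_\infty$ for the law with no change. The two laws agree on $X_1,\dots,X_{T-1}$. Put $r_t=\mathbb P_\infty(\tau\ge t)$. Since $\tau$ is a stopping time,
$$\mathbb P(\tau\ge t)=r_t\qquad\text{for }t\le T. \tag{1}$$

Let $W_1,W_2,\dots$ be real-valued scores, and let $U_1,U_2,\dots$ be i.i.d. Uniform$(0,1)$ variables independent of them. The conformal p-values and their test martingale are
$$p_n=\frac1n\sum_{i=1}^n\big[\mathbf 1(W_n>W_i)+U_n\mathbf 1(W_n=W_i)\big],\qquad M_n=\prod_{j=1}^n f_j(p_j). \tag{2}$$
Each calibrator $f_j\ge0$ satisfies $\int_0^1f_j\le1$ and may depend on $p_1,\dots,p_{j-1}$.

### 2.2 Lower, upper and two-sided confidence sets

Fix a score function $S$. For a candidate $t$, apply (2) in two directions:

- the forward martingale $M^{t,+}$ uses $W_n=S(X_{t+n-1})$ for all $n\ge1$;
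- the backward martingale $M^{t,-}$ uses $W_n=S(X_{t-n})$ for $1\le n\le t-1$.

Let $\hat r_t\ge0$ be independent of the p-values, with $\mathbb E\hat r_t\le r_t$. With the convention $1/0=\infty$, the sets of SR are
$$\begin{aligned}
\mathcal C_{low}^\alpha&=\{2\le t\le\tau:\ M^{t,+}_n\le 1/(\alpha\hat r_t)\text{ for all }1\le n\le\tau-t+1\},\\
\mathcal C_{up}^\beta&=\{2\le t\le\tau:\ M^{t,-}_n\le 1/(\beta\hat r_t)\text{ for all }1\le n\le t-1\},
\end{aligned}$$
and $\mathcal C=\mathcal C_{low}^\alpha\cap\mathcal C_{up}^\beta$. For completeness we include their coverage result, with their proof.

**Theorem 1** (SR, Theorems 1–2 and Corollary 1). *Suppose $r_T>0$. If the post-change observations are exchangeable, then $\mathbb P(T\in\mathcal C_{low}^\alpha\mid\tau\ge T)\ge1-\alpha$. If the pre-change observations are exchangeable, then $\mathbb P(T\in\mathcal C_{up}^\beta\mid\tau\ge T)\ge1-\beta$. If both hold, then $\mathbb P(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha-\beta$.*

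## 3 Theoretical guarantees on the confidence sets

### 3.1 Bounds on the size with oracle or learned calibrators

We take $\hat r_t=r_t$ from now on, as SR do in all their size bounds. We work under the following assumptions.

**Assumption 1.** The observations are independent. For independent $Y\sim F_0$ and $Z\sim F_1$,
$$\delta:=\Big|\mathbb P(S(Z)>S(Y))+\tfrac12\mathbb P(S(Z)=S(Y))-\tfrac12\Big|>0 .$$

Note that $\delta\le1/2$, and that $\delta$ is unchanged when $F_0$ and $F_1$ are swapped. SR also require distinct scores, which we do not.

**Assumption 2.** Each martingale uses $f_n(p)=1+\lambda_n(p-\frac12)$ with $\lambda_n\in[-1,1]$, chosen in one of two ways.

(a) *Oracle.* The number $\lambda_n$ maximizes $\mathbb E\log(1+\lambda(p_n-\frac12))$ over $\lambda\in[-1,1]$. In this case set $C'=0$.

(b) *Learned.* For a fixed constant $C'>0$, all $1\le i\le n$ and all $\lambda\in[-1,1]$,
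$$\prod_{j=i}^nf_j(p_j)\ \ge\ n^{-C'}\prod_{j=i}^n\big(1+\lambda(p_j-\tfrac12)\big).$$

Case (a) is Assumptions 6–7 of SR. Case (b) is their adaptive-regret Assumption 9 in the forward direction, and follows from their Assumption 10 in the backward direction. A statement about a one-sided set needs Assumption 2 only in the corresponding direction.

**Assumption 3.** $\mathbb P(\tau\ge t)\le r_t$ for all $t>T$.

This is Assumption 8 of SR. It is needed only for the upper set.

We state the asymptotic result first. Define
$$\gamma(s)=\frac{s\delta^2-2C'}4,\qquad H_T(\gamma)=\sum_{k=1}^Tk^{-\gamma}=\begin{cases}O(1),&\gamma>1,\\ O(\log T),&\gamma=1,\\ O(T^{1-\gamma}),&\gamma<1.\end{cases}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $s,s'>0$ with $\gamma(s')>1$. Let $T\to\infty$, allowing the detector to depend on $T$. Put $A_T=\{\tau\ge T+s\log T\}$ and $B_T=\{T\le\tau\le T+e^{T/s'}\}$.*

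*(i) If $\liminf\mathbb P(A_T)>0$, then*
$$\mathbb E\big(|\mathcal C_{low}^\alpha\cap[T-1]|\ \big|\ A_T\big)=O\big(H_T(\gamma(s))\big).$$

*(ii) If Assumption 3 holds and $\liminf\mathbb P(B_T)>0$, then*
$$\mathbb E\big(|\mathcal C_{up}^\beta\cap\{T,\dots,\tau\}|\ \big|\ B_T\big)=O(1).$$

*(iii) If Assumption 3 holds and $\liminf\mathbb P(A_T\cap B_T)>0$, then*
$$\mathbb E\big(|\mathcal C|\ \big|\ A_T\cap B_T\big)=O\big(H_T(\gamma(s))\big).$$

*In particular, the bounds in (i) and (iii) are $o(T)$ if $s\delta^2>2C'$, and $O(1)$ if $s\delta^2>4+2C'$.*

*Remark 1 (comparison with SR).* Let $C_0=160+128(1+\log2)^2\approx527$. Theorems 3, 7, 8 and 10 of SR assume $s\delta^2>8C'$ and give the rate $H_T(\gamma_0)$, where
$$\gamma_0=\frac{(s\delta^2-8C')^2}{C_0\,s}\le\frac{4\delta^2}{C_0}\,\gamma(s)<\gamma(s).$$
For the upper set, their Theorems 5 and 7 require at least $s'\delta^2>8$, and their Theorems 9 and 10 require at least $s'\delta^2>16(2C'+1)$. Each requirement gives $\gamma(s')>1$. Since $H_T$ is decreasing in $\gamma$, Theorem 2 implies all six results.

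*Remark 2.* SR point out that $s=C/\delta^2$ is the natural scale for the delay. On this scale their oracle bound is $O(1)$ when $C>C_0/\delta^2$. Ours is $O(1)$ when $C>4$, however weak the signal.

Theorem 2 is obtained by summing the following finite-sample bound over the candidates.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\ge1$ and $m\ge0$ be integers. Consider either of two cases:*

- *$k\le T-1$, $E=\{T-k\in\mathcal C_{low}^\alpha,\ \tau\ge T+m\}$ and $a=\alpha$;*
- *$m\le T-1$, $E=\{T+k\in\mathcal C_{up}^\beta\}$, $a=\beta$, and Assumption 3 holds.*

*Then*
$$\mathbb P(E)^4\le a^{-1}(k+m)^{2C'}\exp\big(-\delta^2m+2m^2/k\big).$$

The two cases are the same problem. In each, the martingale reads $k$ scores from one law and then $m$ scores from another. Lemma 1 bounds $1/M_{k+m}$ by a product of three factors. The first is the inverse wealth of a constant bet on independent p-values, with mean at most about $e^{-\delta^2m}$. The second compares that bet with the oracle, and has mean at most $1$. The third is the cost of making the p-values independent, and has mean at most $e^{m^2/k}$. Hölder's inequality then bounds $\mathbb EM_{k+m}^{-1/3}$.

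### 3.2 Bounds for general windows with the oracle calibrator

The same lemma gives the finite-sample bounds of SR in their original form. They are not needed for Theorem 2.

**Corollary 1.** *Let Assumptions 1 and 2(a) hold. Let $(m_k)_{k\ge1}$ be a nondecreasing integer sequence, and suppose that the conditioning events below have positive probability.*

*(i) Suppose $m_k\le k$ for all $k$. With $k_T=\inf\{k\ge1:m_k>-8\log(\alpha r_{T-1})/\delta^2\}$,*
$$\mathbb E\big(|\mathcal C_{low}^\alpha\cap[T-1]|\ \big|\ \tau\ge T+m_T\big)\le\frac{k_T-1+\sum_{k=k_T}^{T-1}e^{-\delta^4m_k/450}}{\mathbb P(\tau\ge T+m_T)}.$$

*(ii) Suppose $m_k\ge k$ for all $k$, Assumption 3 holds, and $0<c<\delta^2/8$. With $u_k=\inf\{n\ge1:m_n\ge k\}$ and $k_1=\inf\{k\ge1:(\delta^2/8-c)u_k>\log(1/\beta)\}$,*
$$\mathbb E\big(|\mathcal C_{up}^\beta\cap\{T,\dots,\tau\}|\ \big|\ T\le\tau\le T+m_T\big)\le\frac{k_1+\sum_{k=k_1}^{m_T}\max\{e^{-\delta^4u_k/450},e^{-cu_k}\}}{\mathbb P(T\le\tau\le T+m_T)}.$$

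*Remark 3.* In place of $e^{-\delta^4u/450}$, Theorems 4 and 6 of SR have $\exp\{-\delta^4u^2/(32(C_vu+4/k))\}$ with $C_v=4+4(1+\log2)^2$. This is larger, because $32C_v>494$. They also have a sum in place of the maximum. Corollary 1 therefore implies both theorems.

## 4 Conclusion and future work

All the size guarantees of SR follow from one negative-moment bound, which also improves their dependence on the signal strength. We have not optimized the constants in $\gamma(s)$. Natural next steps are to find the exact value of $s$ at which the expected size becomes bounded, and to treat scores learned from the monitored stream.

## A Omitted proofs

We use three standard facts.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever exceeds $x>0$ with probability at most $1/x$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $\xi$ takes values in an interval of length $1$, then $\mathbb Ee^{y(\xi-\mathbb E\xi)}\le e^{y^2/8}$ for all real $y$.
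- **Conformal validity** (Vovk et al., 2003). For a finite or infinite exchangeable sequence of scores, the p-values in (2) are i.i.d. uniform. To see this, condition on the multiset $\{W_1,\dots,W_n\}$ and on $(W_j,U_j)_{j>n}$. This fixes all later p-values, while $W_n$ is a uniform draw from the multiset, so $p_n$ is uniform.

### A.1 Omitted proofs from Section 2

**Proof of Theorem 1.** By conformal validity, $M^{T,+}$ is a nonnegative supermartingale started at $1$. Apply Ville's inequality conditionally on $\hat r_T$, and then use (1):
$$\mathbb P(T\notin\mathcal C_{low}^\alpha,\ \tau\ge T)\le\alpha\,\mathbb E\hat r_T\le\alpha r_T=\alpha\,\mathbb P(\tau\ge T).$$
The same argument applies to $M^{T,-}$ and $\mathcal C_{up}^\beta$. A union bound gives the claim for $\mathcal C$. ∎

### A.2 Omitted proofs from Section 3

**Proof of Theorem 3.** Let $\pi=\mathbb P(E)$. The claim is trivial if $\pi=0$ or $m=0$, so assume otherwise. Take $t=T-k$ and $M=M^{t,+}_{k+m}$ in the first case, and $t=T+k$ and $M=M^{t,-}_{k+m}$ in the second.

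Since $E\subseteq\{\tau\ge t\}$, we have $\pi\le r_t$, by (1) or Assumption 3 respectively. Hence $M\le1/(ar_t)\le1/(a\pi)$ on $E$, and Markov's inequality gives
$$\pi\le(a\pi)^{-1/3}\,\mathbb EM^{-1/3}.$$
Cube this and apply Lemma 1 below with $\theta=1/3$:
$$a\pi^4\le(k+m)^{2C'}\exp\big(-\varepsilon^2m+m^2/k\big).$$
Finally, $\varepsilon^2=\delta^2(1+m/k)^{-2}\ge\delta^2(1-2m/k)\ge\delta^2-m/k$. ∎

**Proof of Theorem 2.** For $k\ge2$, let $m$ be the largest integer strictly below $s\log k$. Then $m^2/k$ is bounded, $k+m\le(1+s)k$, and $e^{-\delta^2m}\le e^{\delta^2}k^{-s\delta^2}$. So Theorem 3 gives $\mathbb P(E)\le\kappa k^{-\gamma(s)}$, with $\kappa$ independent of $k$, $T$ and the detector.

On $A_T$ we have $\tau\ge T+m$ for every $k\le T-1$. Counting the candidate $T-1$ separately,
$$\mathbb E\big[|\mathcal C_{low}^\alpha\cap[T-1]|\,\mathbf 1_{A_T}\big]\le1+\kappa H_T(\gamma(s)).$$

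Now define $m$ with $s'$ in place of $s$. On $B_T$ every candidate $T+k\le\tau$ has $s'\log k\le T$, so $m\le T-1$. Counting $T$ and $T+1$ separately,
$$\mathbb E\big[|\mathcal C_{up}^\beta\cap\{T,\dots,\tau\}|\,\mathbf 1_{B_T}\big]\le2+\kappa'\sum_{k\ge2}k^{-\gamma(s')}=O(1).$$

Dividing by $\mathbb P(A_T)$ and $\mathbb P(B_T)$ gives (i) and (ii). Adding the two bounds and dividing by $\mathbb P(A_T\cap B_T)$ gives (iii). ∎

**Proof of Corollary 1.** In Lemma 1, suppose that $u/2\le m\le u\le k$. Then $m^2/k\le u$ and $\varepsilon^2m\ge\delta^2mu^2/(u+m)^2\ge2\delta^2u/9$. Take $\theta=\delta^2/20$, so that $1-2\theta\ge39/40$. Markov's inequality gives
$$\mathbb P\big(M_{k+m}\le e^{\delta^2u/8}\big)\le\exp\Big\{\delta^4u\Big(\frac1{160}-\frac1{90}+\frac1{390}\Big)\Big\}\le e^{-\delta^4u/450}. \tag{3}$$

(i) Let $k_T\le k\le T-1$ and $u=m=m_k$. If $T-k$ is retained and $\tau\ge T+m_T$, then $M^{T-k,+}_{k+m}\le1/(\alpha r_{T-1})\le e^{\delta^2u/8}$. So (3) bounds the probability of this event. At most $k_T-1$ candidates remain.

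(ii) Let $k_1\le k\le m_T$. Put $u=u_k\le\min\{k,T\}$ and $m=\min\{u,T-1\}\ge u/2$. As before, $\pi:=\mathbb P(T+k\in\mathcal C_{up}^\beta)\le r_{T+k}$. If $\pi>e^{-cu}$, then retention implies $M^{T+k,-}_{k+m}\le e^{cu}/\beta\le e^{\delta^2u/8}$, so (3) bounds $\pi$. At most $k_1$ candidates remain.

In each case, sum over the candidates and divide by the probability of the conditioning event. ∎

### A.3 Auxiliary lemma

**Lemma 1.** *Let $k,m\ge1$. Let $W_1,\dots,W_{k+m}$ be independent, the first $k$ with one law and the last $m$ with another. Suppose that, for some sign $\sigma\in\{-1,1\}$,*
$$\mathbb P(W_{k+1}>W_1)+\tfrac12\mathbb P(W_{k+1}=W_1)=\tfrac12+\sigma\delta .$$
*Put $\varepsilon=k\delta/(k+m)$. Under Assumption 2, for every $0<\theta<1/2$,*
$$\mathbb EM_{k+m}^{-\theta}\le(k+m)^{2C'\theta}\exp\Big(-\theta\varepsilon^2m+\frac{\theta^2}{1-2\theta}\cdot\frac{m^2}k\Big).$$

**Proof.** Throughout, $n$ ranges over $k+1,\dots,k+m$. Let $h(p)=1+2\sigma\varepsilon(p-\frac12)$, which is an admissible bet because $2\varepsilon\le1$. Set $g_n=f_n$ in the oracle case and $g_n=h$ in the learned case. In both cases $g_n$ is nonrandom, and
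$$M_{k+m}\ge(k+m)^{-2C'}\prod_ng_n(p_n). \tag{4}$$
For the oracle, $p_1,\dots,p_k$ are uniform, so strict concavity of the logarithm forces $\lambda_1=\dots=\lambda_k=0$. For the learner, apply Assumption 2(b) with $\lambda=0$ on the first $k$ steps and $\lambda=2\sigma\varepsilon$ on the last $m$.

For each $n$, draw a fresh copy of $(W_1,\dots,W_{n-1})$, independent of everything else. Let $\tilde p_n$ be the p-value (2) computed from this copy and the original $W_n,U_n$. The $\tilde p_n$ are independent, being functions of disjoint sets of independent variables. Given $(W_n,U_n)$, the variables $p_n$ and $\tilde p_n$ are i.i.d. Now write
$$\prod_n\frac1{g_n(p_n)}=\underbrace{\prod_n\frac1{h(\tilde p_n)}}_{Q_1}\ \cdot\ \underbrace{\prod_n\frac{h(\tilde p_n)}{g_n(\tilde p_n)}}_{Q_2}\ \cdot\ \underbrace{\prod_n\frac{g_n(\tilde p_n)}{g_n(p_n)}}_{Q_3}.$$

**First factor: $\mathbb EQ_1\le e^{-\varepsilon^2m}$.** In (2), the first $k$ summands have mean $\frac12+\sigma\delta$ and the others have mean $\frac12$. So $\xi=h(\tilde p_n)-1$ satisfies $\mathbb E\xi=2\varepsilon k\delta/n\ge2\varepsilon^2$ and $|\xi|\le\varepsilon$. Therefore
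$$\mathbb E\frac1{1+\xi}=\mathbb E\frac{1-\xi}{1-\xi^2}\le\frac{1-2\varepsilon^2}{1-\varepsilon^2}\le1-\varepsilon^2 .$$
Multiply over $n$, using independence.

**Second factor: $\mathbb EQ_2\le1$.** In the learned case $Q_2=1$. In the oracle case, $y\mapsto\mathbb E\log\big((1-y)g_n(\tilde p_n)+yh(\tilde p_n)\big)$ is maximized over $[0,1]$ at $y=0$, since $\tilde p_n$ has the law of $p_n$. Its right derivative there, $\mathbb E[h(\tilde p_n)/g_n(\tilde p_n)]-1$, is thus at most $0$. Multiply over $n$.

**Third factor: $\mathbb EQ_3^b\le e^{b^2m^2/k}$ for $b>0$.** Put $D_n=\log g_n(\tilde p_n)-\log g_n(p_n)$ and $\Delta_n=\tilde p_n-p_n$. Both are symmetric random variables. Also $|D_n|\le2|\Delta_n|$, because $|g_n'|\le1$ and $g_n\ge\frac12$. Given $(W_n,U_n)$, the variable $n\Delta_n$ has mean zero and is a sum of $2(n-1)$ independent terms, each in an interval of length $1$. By Hoeffding's lemma,
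$$\mathbb Ee^{xD_n}=\mathbb E\cosh(xD_n)\le\mathbb E\cosh(2x\Delta_n)=\mathbb Ee^{2x\Delta_n}\le e^{x^2/n}\le e^{x^2/k}.$$
Take $x=bm$ and use the AM–GM inequality $Q_3^b\le\frac1m\sum_ne^{bmD_n}$.

Hölder's inequality with weights $\theta,\theta,1-2\theta$ now gives
$$\mathbb E(Q_1Q_2Q_3)^\theta\le(\mathbb EQ_1)^\theta(\mathbb EQ_2)^\theta\big(\mathbb EQ_3^{\theta/(1-2\theta)}\big)^{1-2\theta}\le\exp\Big(-\theta\varepsilon^2m+\frac{\theta^2}{1-2\theta}\cdot\frac{m^2}k\Big).$$
Together with (4), this proves the lemma. ∎
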